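# Kullback–Leibler Barycentre of Smooth Elliptic Diffusions with Different Volatilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent merges the diffusion models of several experts by minimising a weighted Kullback–Leibler divergence. Jaimungal and Pesenti solved this problem for experts who share a volatility. We remove that restriction for smooth, bounded and uniformly elliptic coefficients. After an explicit constant is subtracted, the objective evaluated on a grid of $n$ dates has a limit, possibly infinite, for every candidate model. We compute this limit and give a necessary and sufficient condition for its infimum to be finite. Under that condition the barycentre is unique, has an explicit Radon–Nikodym derivative, and is the total variation limit of the barycentres on the grids. The result extends to strictly feasible expectation constraints of subquadratic growth. The condition can fail. For time-homogeneous volatilities whose disagreement is not minimal at infinity, we find the term of order $\sqrt n$ in the optimal value and a set on which the grid barycentres concentrate.

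**Keywords.** Model combination, Kullback–Leibler, barycentre, heterogeneous volatility, heat kernel expansion, Agmon distance

## 1. Introduction

Models that are estimated on different data seldom agree, and an agent who needs a single model has to combine them. A classical rule is logarithmic pooling [11]: the law that minimises a weighted sum of Kullback–Leibler (KL) divergences to the experts' laws is their normalised geometric mean. On a filtered space this mean is described by the Hellinger process [7, 13].

Jaimungal and Pesenti [14] study this rule for diffusions with different drifts and a common volatility. They show that the barycentre is the average drift model reweighted by $\exp(-\int_0^T\varsigma\,dt)$, where $\varsigma$ measures the dispersion of the drifts. They also find its drift and add expectation constraints, building on [15]. Their theorem assumes Novikov conditions as well as smoothness and quadratic growth of the value function. Constrained barycentres have since been used in pricing [16]. Chertkov [5] studies more general products of path laws with a common noise, and leaves different covariances to an appendix on discrete-time kernels.

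The common volatility is the essential restriction. Diffusions with different volatilities are typically mutually singular, and the objective is then infinite for every candidate. The closest work on this case is by Vecer [22]. He removes the divergent covariance part from the KL divergence of Euler steps and replaces it by a Bures–Wasserstein penalty. The resulting criterion depends on a penalty parameter, a state metric and the coordinates. A second related notion is the specific relative entropy [3, 4, 10], which is the leading term of the KL divergence on a fine time grid. That term does not see the drifts.

Here we keep the KL objective. We evaluate it on the exact laws of the experts at $n$ dates and expand it up to the term of order one. The construction has no tuning parameter and does not depend on coordinates. A central role is played by

$$V=\tfrac12\Big(\log\det\sum_k\pi_k\Sigma_k^{-1}+\sum_k\pi_k\log\det\Sigma_k\Big),\tag{1.1}$$

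where $\Sigma_k(t,x)$ are the experts' covariance matrices and $\pi_k$ are their weights.

For smooth, bounded and uniformly elliptic coefficients, in any dimension, our contributions are as follows. First, we show that the renormalised problem has a finite value exactly when a certain mean model can stay, with positive probability, where $V(t,\cdot)$ is minimal. In that case we identify the barycentre (Theorem 3.1). Its covariance is the harmonic mean of the $\Sigma_k$, and $\varsigma$ acquires divergence, curvature and connection terms. The condition holds, for example, when the experts share a local volatility shape but disagree on levels and correlations. Second, under the same condition, we incorporate strictly feasible beliefs of subquadratic growth (Theorem 4.2). Third, for time-homogeneous volatilities such that $V$ stays above its minimum at infinity, we compute the term of order $\sqrt n$ in the optimal value and show which minima of $V$ the grid barycentres select (Theorem 5.4). The minima may be degenerate and need not be isolated. Finally, for Lipschitz and locally elliptic coefficients, we solve the problem without renormalisation (Proposition 3.2). This gives the density formula of [14] without its Novikov, smoothness and growth hypotheses.

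Several of our tools are classical. Lemma 2.3 is the usual short-time heat kernel expansion [17, 18], which we prove in the time-dependent form that we need. The Agmon distance and the harmonic ground state energy in Section 5 come from semiclassical analysis [12, 19], and a related selection of wells appears in [1]. Lemma 5.2 is a Sard argument of the kind used for Aubry sets in [8, 20].

Section 2 sets up the problem and expands the objective. Sections 3 and 4 solve it without and with beliefs. Section 5 treats collapse, and Section 6 gives examples.

## 2. Renormalised Kullback–Leibler barycentre

### 2.1. Experts' models and agent's problem

Let $\Omega$ be the space of continuous paths $[0,T]\to\mathbb R^d$ that start at $x_0$, with coordinate process $X$. Expert $k\in\{1,\dots,K\}$ has weight $\pi_k>0$, where $\sum_k\pi_k=1$, and proposes the law $\mathbb P^{(k)}$ of

$$dX_t=\mu_k(t,X_t)\,dt+\sigma_k(t,X_t)\,dB_t,\qquad \Sigma_k:=\sigma_k\sigma_k^\top .$$

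The following holds throughout, except in Section 3.1.

**Assumption 2.1.** The functions $\mu_k$ and $\Sigma_k$ are smooth on $[0,T]\times\mathbb R^d$ and bounded together with all their derivatives. The $\Sigma_k$ are uniformly positive definite.

Put $h=T/n$, $t_i=ih$ and $s_i=t_i-h/2$. We write $\mathcal H$ for the KL divergence on $\Omega$, and $\mathcal H_n$ for the KL divergence between restrictions to $\mathcal F^n=\sigma(X_{t_1},\dots,X_{t_n})$. If $\mathbb P_n\to\mathbb P$ in total variation, then

$$\liminf_n\mathcal H_n[\mathbb Q\|\mathbb P_n]\ge\mathcal H[\mathbb Q\|\mathbb P].\tag{2.1}$$

To see this, apply the Donsker–Varadhan formula to bounded continuous functions of the linearly interpolated path. Since $\mathcal H_n\le\mathcal H$, it follows that $\mathcal H_n[\mathbb Q\|\mathbb P]\to\mathcal H[\mathbb Q\|\mathbb P]$.

By strict concavity of $\log\det$, the function $V$ in (1.1) is nonnegative and vanishes exactly where all $\Sigma_k$ agree. Define

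$$V_*(t)=\inf_xV(t,x),\qquad c_n=\frac nT\int_0^TV_*(t)\,dt,$$

$$J_n[\mathbb Q]=\sum_k\pi_k\,\mathcal H_n[\mathbb Q\|\mathbb P^{(k)}],\qquad J[\mathbb Q]=\lim_{n\to\infty}\big(J_n[\mathbb Q]-c_n\big).$$

Theorem 3.1 shows that this limit exists and that $c_n$ is the leading term of $\min J_n$. Subtracting $c_n$ does not change the minimisers on any grid. The agent's problem, over all probability measures on $\Omega$, is

$$\inf_{\mathbb Q}J[\mathbb Q]\quad\text{subject to}\quad \mathbb E^{\mathbb Q}\Big[\int_0^Tg(t,X_t)\,dt\Big]=0,\qquad\mathbb E^{\mathbb Q}[f(X_T)]=0.\tag{P}$$

For a common volatility we have $c_n=0$, so $J[\mathbb Q]=\sum_k\pi_k\mathcal H[\mathbb Q\|\mathbb P^{(k)}]$ is the objective of [14].

### 2.2. The mean model

For fixed $t$, regard $G_k=\Sigma_k^{-1}$ as a Riemannian metric on $\mathbb R^d$. Denote its norm, Christoffel symbols, Ricci tensor, scalar curvature and divergence by $|\cdot|_k$, $\Gamma_k$, $\mathrm{Ric}_k$, $R_k$ and $\operatorname{div}_k$. The generator of expert $k$ is $\frac12\Delta_{G_k}+b_k\cdot\nabla$, where $b_k^l=\mu_k^l+\frac12\sum_{i,j}\Sigma_k^{ij}\Gamma^l_{k,ij}$.

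**Definition 2.2 (Mean model and potential).** Let

$$\bar G=\sum_k\pi_kG_k,\qquad\bar\Sigma=\bar G^{-1},\qquad\bar\sigma=\bar\Sigma^{1/2},\qquad\bar b=\bar\Sigma\sum_k\pi_kG_kb_k.$$

The *mean model* $\bar{\mathbb Q}$ is the law of the diffusion with generator $\bar{\mathcal L}=\frac12\Delta_{\bar G}+\bar b\cdot\nabla$. We write $\bar\mu$ for its Itô drift and $\bar{\mathbb E}$ for its expectation. For a quantity $a$ built from a metric and a vector field, let $[\![a]\!]=\sum_k\pi_ka_k-\bar a$, where $\bar a$ is built from $(\bar G,\bar b)$. Set

$$\begin{aligned}\Pi(t,x,\xi)={}&\tfrac12\sum_k\pi_k|b_k-\bar b|_k^2+\tfrac12[\![\operatorname{div}b]\!]-\tfrac1{12}[\![R]\!]\\&-\tfrac1{12}[\![\mathrm{Ric}]\!](\xi,\xi)-\tfrac1{24}\sum_k\pi_k\big|(\Gamma_k-\bar\Gamma)(\xi,\xi)\big|_k^2.\end{aligned}\tag{2.2}$$

The *potential* $\varsigma(t,x)$ is the mean of this polynomial for $\xi\sim N(0,\bar\Sigma(t,x))$.

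The pair $(\bar\mu,\bar\Sigma)$ satisfies Assumption 2.1, and $\varsigma$ is bounded with bounded derivatives. For a common volatility only the first term of (2.2) remains, and we recover the quantities of [14]:

$$\bar\mu=\sum_k\pi_k\mu_k,\qquad\varsigma=\tfrac12\sum_k\pi_k|\mu_k-\bar\mu|_k^2.\tag{2.3}$$

### 2.3. Expansion of the objective

Let $p=p(t,x;t+h,y)$ be the transition density of a diffusion that satisfies Assumption 2.1, and put $\xi=(y-x)/\sqrt h$. Aronson's bounds [2] state that

$$C^{-1}h^{-d/2}e^{-C|\xi|^2}\le p\le Ch^{-d/2}e^{-|\xi|^2/C}.\tag{2.4}$$

Here and below, constants are uniform in $t$, $x$, $y$ and small $h$.

**Lemma 2.3 (Short-time expansion).** *Let the generator be $\frac12\Delta_G+b\cdot\nabla$ and put $s=t+h$. For every $A>0$ there is $m$ such that, when $|\xi|^2\le A\log(1/h)$,*

$$\begin{aligned}\log p={}&-\tfrac d2\log(2\pi h)+\tfrac12\log\det G(s-\tfrac h2,y)-\frac{d_G(x,y)^2}{2h}+(Gb)(s,\tfrac{x+y}2)\cdot(y-x)\\&+h\Big[\big(\tfrac1{12}\mathrm{Ric}+\tfrac14\dot G\big)(\xi,\xi)+\tfrac1{12}R-\tfrac12\operatorname{div}b-\tfrac12|b|_G^2\Big]+O\big(h^{3/2}(1+|\xi|)^m\big).\end{aligned}$$

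*Here $d_G$ is the distance of $G(s,\cdot)$, $\dot G=\partial_tG$, and the bracket is evaluated at $(s,y)$.*

*Proof.* Fix $(s,y)$. Let $\tau$ be the time remaining until $s$, and let $z$ be normal coordinates of $x$ for $G(s,\cdot)$, centred at $y$. By Assumption 2.1 these coordinates exist on a ball of fixed radius, with uniform bounds on all derivatives. Put $\varphi=(2\pi\tau)^{-d/2}e^{-|z|^2/2\tau}$. Let $\mathcal P_j$ be the span of the monomials $\tau^az^\beta$ with $a\in\mathbb Z$ and $2a+|\beta|=j$.

Taylor expansion of the coefficients in $(\tau,z)$ writes the generator as a formal series $\frac12\Delta+\mathcal L_1+\mathcal L_2+\cdots$, where $\varphi^{-1}\mathcal L_i\varphi$ maps $\mathcal P_j$ to $\mathcal P_{j+i-2}$. With coefficients taken at $(s,y)$ and repeated indices summed,

$$\mathcal L_1=b^i\partial_i,\qquad\mathcal L_2=\big(\tfrac16R_{iajb}z^az^b+\tfrac\tau2\dot G_{ij}\big)\partial_{ij}+\big(\partial_ib^j-\tfrac13\mathrm{Ric}_{ij}\big)z^i\partial_j.$$

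The operator $\mathcal N=\varphi^{-1}(\partial_\tau-\frac12\Delta)\varphi$ satisfies

$$\mathcal N(\tau^az^\beta)=(a+|\beta|)\tau^{a-1}z^\beta-\tfrac12\tau^a\Delta z^\beta.$$

For $j\ge1$ we have $a+|\beta|=(j+|\beta|)/2>0$. Induction on $|\beta|$ shows that $\mathcal N:\mathcal P_j\to\mathcal P_{j-2}$ is bijective. We can therefore define $u_j\in\mathcal P_j$ by $u_0=1$ and $\mathcal Nu_j=\sum_{i=1}^j\varphi^{-1}\mathcal L_i(\varphi u_{j-i})$.

Let $\tilde p=\sqrt{\det G(s,y)}\,\chi(z)\,\varphi\sum_{j\le N}u_j$, where $\chi$ is a smooth cut-off equal to one near $0$. By construction, $\tilde p$ solves the backward equation up to an error bounded by $C\tau^{(N-1-d)/2}e^{-|x-y|^2/C\tau}$. Also $\tilde p(\tau,x)\,dx\to\delta_y$ as $\tau\downarrow0$. Apply Itô's formula to $\tilde p(s-r,X_r)$ for $r\in[t,s)$ and use the upper bound in (2.4). This gives

$$|p-\tilde p(h,x)|\le Ch^{-d/2}\int_0^h\tau^{(N-1)/2}d\tau\le Ch^{(N+1-d)/2}.$$

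In the stated range of $\xi$ we have $\varphi\ge C^{-1}h^{CA-d/2}$ at $\tau=h$. Taking $N$ large yields

$$\log p=\tfrac12\log\det G(s,y)+\log\varphi+u_1+w+O\big(h^{3/2}(1+|\xi|)^m\big),\qquad w:=u_2-\tfrac12u_1^2.$$

The recursion gives $u_1=-b\cdot z$ and

$$\mathcal Nw=\tau^{-1}\big(\tfrac16\mathrm{Ric}+\tfrac12\dot G-\nabla b\big)(z,z)-\tfrac12\operatorname{Tr}\dot G-\tfrac12|b|^2.$$

The solution is

$$w=\big(\tfrac1{12}\mathrm{Ric}+\tfrac14\dot G-\tfrac12\nabla b\big)(z,z)+\tau\big(\tfrac1{12}R-\tfrac14\operatorname{Tr}\dot G-\tfrac12\operatorname{div}b-\tfrac12|b|^2\big).$$

The term $-\frac h4\operatorname{Tr}\dot G$ moves the time argument of $\frac12\log\det G$ to $s-h/2$, up to $O(h^2)$. Up to $O(|z|^3)$, the expression $-b\cdot z-\frac12\nabla b(z,z)$ is the integral of the one-form $Gb$ along the geodesic from $x$ to $y$. In the original coordinates this integral equals $(Gb)(s,\frac{x+y}2)\cdot(y-x)+O(|y-x|^3)$. Finally, $|z|=d_G(x,y)$, and as a tangent vector $z=-\sqrt h\,\xi+O(h|\xi|^2)$. ∎

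Let $p_k$ and $\bar p$ be the transition densities over $[t,t+h]$ of expert $k$ and of the mean model. Define $\ell=\ell(t,x,y)$ by

$$\prod_kp_k^{\pi_k}=\bar p\,\exp\big\{-V(t+\tfrac h2,y)+\ell\big\}.\tag{2.5}$$

The next lemma shows that $\ell$ has no term of order $1$ or $\sqrt h$. This is the reason for the choice of $\bar G$ and $\bar b$.

**Lemma 2.4 (Pooling one step).** *For every $\kappa>0$ and all $t,x,y$,*

$$|\ell+h\Pi(t,x,\xi)|\le C_\kappa h^{3/2}e^{\kappa|\xi|^2},\qquad|\ell|\le C_\kappa h\,e^{\kappa|\xi|^2}.\tag{2.6}$$

*There is $\vartheta>0$ such that, with $y=X_{t+h}$ and for every $a\ge0$,*

$$\bar{\mathbb E}_{t,x}\big[|\ell|\,(1+e^\ell)\,e^{\vartheta|\ell|+a|\xi|}\big]\le C_ah.\tag{2.7}$$

*Proof.* We first compare the distances for small $v=x-y$. Let $\gamma:[0,1]\to\mathbb R^d$ be the $\bar G$-geodesic from $y$ to $x$. Its initial velocity is $u=v+O(|v|^2)$. In normal coordinates for $G_k$ at $y$, we have $\gamma(r)=ru+\frac12r^2a_k+O(|v|^3)$ in $C^1$, where $a_k=(\Gamma_k-\bar\Gamma)(u,u)$.

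Both $\gamma$ and $\dot\gamma$ are parallel to $u$ up to $O(|v|^2)$, so the curvature term in the expansion of $|\dot\gamma|_k^2$ is $O(|v|^5)$. Moreover $\dot\gamma(r)-\gamma(1)=(r-\frac12)a_k+O(|v|^3)$, and the left side has mean zero. Hence

$$\int_0^1|\dot\gamma|_k^2\,dr=d_{G_k}(x,y)^2+\tfrac1{12}|a_k|_k^2+O(|v|^5).$$

The weighted average of the left side is $d_{\bar G}(x,y)^2$. Therefore

$$-[\![d_G^2]\!]=\tfrac1{12}\sum_k\pi_k\big|(\Gamma_k-\bar\Gamma)(v,v)\big|_k^2+O(|v|^5).$$

Now apply $[\![\,\cdot\,]\!]$ to Lemma 2.3, using

$$[\![Gb]\!]=0,\qquad[\![\dot G]\!]=0,\qquad\tfrac12[\![\log\det G]\!]=-V,\qquad[\![\,|b|_G^2]\!]=\sum_k\pi_k|b_k-\bar b|_k^2.$$

We obtain $\ell=-h\Pi(t,x,\xi)+O(h^{3/2}(1+|\xi|)^m)$ for $|\xi|^2\le(3/\kappa)\log(1/h)$. For all other $\xi$ we have $h^{3/2}e^{\kappa|\xi|^2/2}\ge1$, while (2.4) always gives $|\ell|\le C(1+|\xi|^2)$. This proves (2.6).

By (2.5), both $\bar p$ and $e^\ell\bar p$ satisfy the upper bound in (2.4). For small $\vartheta$ so does $(1+e^\ell)e^{\vartheta|\ell|}\bar p$, with a larger constant. Thus (2.7) follows from (2.6) with $\kappa$ small. ∎

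Write $\ell_i=\ell(t_{i-1},X_{t_{i-1}},X_{t_i})$ and $\xi_i=(X_{t_i}-X_{t_{i-1}})/\sqrt h$, and put

$$\Lambda_n=\sum_{i=1}^n\ell_i,\qquad\mathcal V_n=\sum_{i=1}^nV(s_i,X_{t_i}),\qquad\Lambda=-\int_0^T\varsigma(t,X_t)\,dt.$$

By (2.5), the geometric mean of the experts' densities on $\mathcal F^n$, relative to $\bar{\mathbb Q}$, is $e^{\Lambda_n-\mathcal V_n}$. Let $\mathbb Q_n$ be the probability measure on $\Omega$ proportional to $e^{\Lambda_n-\mathcal V_n}\bar{\mathbb Q}$. Averaging log-densities gives the pooling identity

$$J_n[\mathbb Q]=\mathcal H_n[\mathbb Q\|\mathbb Q_n]-\log\bar{\mathbb E}\big[e^{\Lambda_n-\mathcal V_n}\big].\tag{2.8}$$

So $\mathbb Q$ minimises $J_n$ if and only if it agrees with $\mathbb Q_n$ on $\mathcal F^n$. We call $\mathbb Q_n$ the *grid barycentre*.

**Proposition 2.5 (Expansion of the objective).** *There is $r>1$ such that*

$$\|e^{\Lambda_n}-e^\Lambda\|_{L^r(\bar{\mathbb Q})}\le Cn^{-1/2}.\tag{2.9}$$

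*For every probability measure $\mathbb Q$ on $\Omega$,*

$$J_n[\mathbb Q]-\mathbb E^{\mathbb Q}[\mathcal V_n]\longrightarrow\mathcal H[\mathbb Q\|\bar{\mathbb Q}]+\mathbb E^{\mathbb Q}\Big[\int_0^T\varsigma(t,X_t)\,dt\Big].\tag{2.10}$$

*Proof.* Fix $2\le q<\infty$, work in $L^q(\bar{\mathbb Q})$, and write $\Pi_i=\Pi(t_{i-1},X_{t_{i-1}},\xi_i)$. By (2.4) and (2.6), $\|\sum_i(\ell_i+h\Pi_i)\|_q\le Cnh^{3/2}$.

Given the path up to $t_{i-1}$, the vector $\xi_i$ differs from $\bar\sigma(t_{i-1},X_{t_{i-1}})(B_{t_i}-B_{t_{i-1}})/\sqrt h$ by $O(\sqrt h)$ in every $L^q$. The conditional mean of $\Pi_i$ is therefore $\varsigma(t_{i-1},X_{t_{i-1}})+O(\sqrt h)$. By Burkholder's inequality, replacing each $\Pi_i$ by its conditional mean changes $h\sum_i\Pi_i$ by $O(\sqrt h)$. The resulting Riemann sum has error $O(\sqrt h)$, because $\varsigma$ is Lipschitz. Hence $\|\Lambda_n-\Lambda\|_q\le C_q\sqrt h$.

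From $e^v\le1+|v|e^v$ and (2.7), the conditional means of $e^{\vartheta|\ell_i|}$ and $e^{(1+\vartheta)\ell_i}$ are at most $1+Ch$. Thus

$$\bar{\mathbb E}\big[e^{\vartheta|\Lambda_n|}+e^{(1+\vartheta)\Lambda_n}\big]\le C.\tag{2.11}$$

Since $|e^{\Lambda_n}-e^\Lambda|\le|\Lambda_n-\Lambda|(e^{\Lambda_n}+e^\Lambda)$, Hölder's inequality gives (2.9) with $r=1+\vartheta/2$.

Let $\tilde{\mathbb Q}_n$ and $\tilde{\mathbb Q}$ be the probability measures proportional to $e^{\Lambda_n}\bar{\mathbb Q}$ and $e^\Lambda\bar{\mathbb Q}$. As $\mathcal V_n$ is bounded for each $n$, (2.8) shows that the left side of (2.10) equals $\mathcal H_n[\mathbb Q\|\tilde{\mathbb Q}_n]-\log\bar{\mathbb E}[e^{\Lambda_n}]$. If $\mathcal H[\mathbb Q\|\bar{\mathbb Q}]=\infty$, then $\mathcal H[\mathbb Q\|\tilde{\mathbb Q}]=\infty$ because $\Lambda$ is bounded, and (2.10) follows from (2.1) and (2.9).

Otherwise let $D=d\mathbb Q/d\bar{\mathbb Q}$. Young's inequality gives $\frac\vartheta2D|\Lambda_n|\le D\log^+D+e^{\vartheta|\Lambda_n|/2}$. By (2.11), the family $D\Lambda_n$ is uniformly integrable, so $\mathbb E^{\mathbb Q}[\Lambda_n]\to\mathbb E^{\mathbb Q}[\Lambda]$. The left side of (2.10) equals $\mathcal H_n[\mathbb Q\|\bar{\mathbb Q}]-\mathbb E^{\mathbb Q}[\Lambda_n]$, which has the stated limit. ∎

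## 3. The barycentre without beliefs

In this section we solve (P) without constraints. Define

$$U=V-V_*,\qquad M=\{(t,x):U(t,x)=0\},\qquad E_t=\{(u,X_u)\in M\text{ for all }u\in[t,T]\},$$

and write $E=E_0$. Thus $M$ is the closed set on which the experts disagree least about the volatility. Let $M^\circ$ be its interior in $(0,T)\times\mathbb R^d$, and put

$$\omega_0(t,x)=\bar{\mathbb E}_{t,x}\Big[\mathbf 1_{E_t}\,e^{-\int_t^T\varsigma(u,X_u)du}\Big],\qquad L_0=-\log\omega_0.$$

**Theorem 3.1 (Barycentre, drift and value function).** *Let Assumption 2.1 hold.*

*(i) For every probability measure $\mathbb Q$ on $\Omega$, the limit $J[\mathbb Q]$ exists and*

$$J[\mathbb Q]=\begin{cases}\mathcal H[\mathbb Q\|\bar{\mathbb Q}]+\mathbb E^{\mathbb Q}\big[\int_0^T\varsigma(t,X_t)\,dt\big]&\text{if }\mathbb Q(E)=1,\\+\infty&\text{otherwise.}\end{cases}\tag{3.1}$$

*Moreover $\min J_n-c_n\to\inf J=L_0(0,x_0)$. This value is finite if and only if $\bar{\mathbb Q}(E)>0$.*

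*(ii) If $\bar{\mathbb Q}(E)>0$, then $J$ has the unique minimiser $\mathbb Q^{\mathfrak b}$ given by*

$$\frac{d\mathbb Q^{\mathfrak b}}{d\bar{\mathbb Q}}=\frac{\mathbf 1_E\,e^{-\int_0^T\varsigma(t,X_t)dt}}{\omega_0(0,x_0)},\tag{3.2}$$

*and $\mathbb Q_n\to\mathbb Q^{\mathfrak b}$ in total variation. If $V$ does not depend on $x$, then $E=\Omega$, and both the measures and the values converge at rate $O(n^{-1/2})$.*

*(iii) The function $\omega_0$ is $C^{1,2}$ on $M^\circ$ and solves $(\partial_t+\bar{\mathcal L})\omega_0=\varsigma\omega_0$ there. If $\bar{\mathbb Q}(E)>0$, then under $\mathbb Q^{\mathfrak b}$ we have $dX_t=\theta_t\,dt+\bar\sigma(t,X_t)\,dB_t$, where*

$$\theta_t=(\bar\mu-\bar\Sigma\nabla L_0)(t,X_t)\quad\text{a.e. on }\{(t,X_t)\in M^\circ\}.\tag{3.3}$$

*This determines the drift whenever $M\setminus M^\circ$ is Lebesgue null.*

*(iv) In all cases $\min J_n=c_n+o(n)$, and every weak limit point of $(\mathbb Q_n)$ gives probability one to $E$.*

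*Proof.* Put $\mathcal U_n=\sum_iU(s_i,X_{t_i})\ge0$. We claim that

$$\mathcal V_n=c_n+\mathcal U_n+O(h),\qquad\mathcal U_n\le Ch\ \text{ on }E,\qquad\mathcal U_n\to\infty\ \text{ off }E,\tag{3.4}$$

where the $O(h)$ term is deterministic.

The derivatives $\partial_tV$ and $\partial_t^2V$ are bounded. So $V_*$ is Lipschitz and semiconcave, and $\nu=|V_*''|$ is a finite measure on $(0,T)$. The midpoint rule for $V_*$ on $[t_{i-1},t_i]$ has error at most $h^2\nu((t_{i-1},t_i))$. This gives the first claim.

On $E$ we have $U(t_i,X_{t_i})=0$. Hence, for $i<n$ and $y=X_{t_i}$,

$$U(s_i,y)\le U(s_i,y)-2U(t_i,y)+U(s_{i+1},y)\le Ch^2+h\,\nu((s_i,s_{i+1})).$$

The term with $i=n$ is at most $Ch$, and summing gives the second claim. Finally, $h\,\mathcal U_n\to\int_0^TU(t,X_t)\,dt$ boundedly, and uniformly on compact subsets of $\Omega$. The limit is positive off $E$, which gives the third claim.

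*Parts (i) and (ii).* By (3.4) and Fatou's lemma, $\mathbb E^{\mathbb Q}[\mathcal V_n]-c_n$ tends to $0$ if $\mathbb Q(E)=1$ and to $\infty$ otherwise. Adding (2.10) gives (3.1). By (2.9) and (3.4),

$$e^{\Lambda_n-\mathcal U_n}\to\mathbf 1_Ee^\Lambda\quad\text{in }L^r(\bar{\mathbb Q}).\tag{3.5}$$

With $Z_n=\bar{\mathbb E}[e^{\Lambda_n-\mathcal U_n}]$, identity (2.8) gives

$$\min J_n=c_n-\log Z_n+O(h),\qquad\frac{d\mathbb Q_n}{d\bar{\mathbb Q}}=\frac{e^{\Lambda_n-\mathcal U_n}}{Z_n}.\tag{3.6}$$

Both convergence statements follow. If $V$ does not depend on $x$, then $\mathcal U_n=0$ and (2.9) gives the rate. If $\bar{\mathbb Q}(E)=0$, then (3.1) is identically infinite. Otherwise it reads

$$J[\mathbb Q]=\mathcal H[\mathbb Q\|\mathbb Q^{\mathfrak b}]+L_0(0,x_0),\tag{3.7}$$

so $\mathbb Q^{\mathfrak b}$ is the unique minimiser.

*Part (iii).* Let $\mathcal C$ be the product of an open interval and an open ball, with closure in $M^\circ$. Let $\tau$ be the exit time of $(u,X_u)$ from $\mathcal C$. The strong Markov property gives

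$$\omega_0(t,x)=\bar{\mathbb E}_{t,x}\big[e^{-\int_t^\tau\varsigma\,du}\,\omega_0(\tau,X_\tau)\big]\quad\text{on }\mathcal C.$$

If the boundary values on the right are replaced by continuous data, the expectation is the classical solution of the Dirichlet problem for $\partial_t+\bar{\mathcal L}-\varsigma$. The interior Schauder estimate bounds its local $C^{1+\alpha/2,2+\alpha}$ norms by the supremum of the data; see [9, Chapter 3] for both facts. The class of data that give a classical solution in $\mathcal C$ is therefore closed under bounded pointwise limits. It thus contains all bounded Borel data, which proves the regularity of $\omega_0$ and the equation.

By the Markov property, the density process of $\mathbb Q^{\mathfrak b}$ is a constant multiple of

$$\mathbf 1\{(u,X_u)\in M\text{ for all }u\le t\}\;e^{-\int_0^t\varsigma\,du}\,\omega_0(t,X_t).$$

It is a martingale in the Brownian filtration of $\bar{\mathbb Q}$. Start at a rational time at which $(t,X_t)\in\mathcal C$, and stop on leaving $\mathcal C$. On this interval the indicator is constant. By Itô's formula, the stochastic logarithm of the density has differential $(\bar\sigma\nabla\log\omega_0)\cdot dB_t$ as long as the density is positive, which it is $\mathbb Q^{\mathfrak b}$-almost surely. Countably many such intervals cover $\{t:(t,X_t)\in M^\circ\}$, so Girsanov's theorem gives (3.3). By (2.4), the process $(t,X_t)$ spends no time in a Lebesgue null set.

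*Part (iv).* Fix $\delta>0$. The set $O=\{\int_0^TU(t,X_t)\,dt<\delta\}$ is open in $\Omega$. It is nonempty, because $U$ is bounded and Lipschitz in $t$: a path can rest at near-minimisers of $V(t,\cdot)$ and move quickly between them. A uniformly elliptic diffusion has full support in $\Omega$ [21], so $\bar{\mathbb Q}(O)>0$. By (2.9) and Fatou's lemma,

$$\liminf_ne^{\delta/h}Z_n\ge\liminf_n\bar{\mathbb E}\big[e^{\Lambda_n}\mathbf 1\{h\,\mathcal U_n\le\delta\}\big]\ge\bar{\mathbb E}[e^\Lambda\mathbf 1_O]>0.$$

Since also $Z_n\le C$, we get $h\log Z_n\to0$, and (3.6) gives $\min J_n=c_n+o(n)$. By Jensen's inequality,

$$\mathbb E^{\mathbb Q_n}[h\,\mathcal U_n]\le h\log\mathbb E^{\mathbb Q_n}[e^{\mathcal U_n}]=h\log\big(\bar{\mathbb E}[e^{\Lambda_n}]/Z_n\big)\to0.$$

Hence $\int_0^TU(t,X_t)\,dt$ has mean zero under every weak limit point. ∎

The condition $\bar{\mathbb Q}(E)>0$ holds if $M$ contains a tube around some path in $\Omega$. It fails if $M$ is Lebesgue null.

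### 3.1. The case of Lipschitz coefficients

Formula (2.2) involves second derivatives of the volatilities. For the objective without renormalisation, no derivatives are needed. The following is the Hellinger process calculation of [7, 13], carried out on the event where the volatilities agree.

**Proposition 3.2.** *In place of Assumption 2.1, let $\mu_k$ and $\sigma_k$ be Borel, and Lipschitz with linear growth in $x$ uniformly in $t$. Let $\sigma_k^{-1}$ be locally bounded. Define $\bar\mu$ and $\varsigma$ by (2.3), and let $\bar{\mathbb Q}$ have drift $\bar\mu$ and covariance $\bar\Sigma=\Sigma_1$. Put $M=\{\Sigma_1=\dots=\Sigma_K\}$ and $E=\{(t,X_t)\in M\text{ for a.e. }t\}$.*

*Then $\sum_k\pi_k\mathcal H[\mathbb Q\|\mathbb P^{(k)}]$ equals the right side of (3.1) for every $\mathbb Q$. If $\bar{\mathbb Q}(E)>0$, its unique minimiser is (3.2). If the coefficients are also locally Hölder continuous in $(t,x)$, then Theorem 3.1(iii) holds.*

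*Proof.* Let $X^k$ solve $dX=\bar\mu\,dt+\Sigma_k^{1/2}dB$, with the same $B$ for all $k$, and let $\bar{\mathbb Q}^{(k)}$ be its law. The coefficients are locally Lipschitz with linear growth. By pathwise uniqueness, the $X^k$ coincide until one of them has spent positive time outside $M$. So the events $\{X^k\in E\}$ coincide, the paths agree on them, and $\bar{\mathbb Q}^{(k)}=\bar{\mathbb Q}$ on $E$.

Apply Girsanov's theorem up to the exit times of large balls. Since no equation explodes, $\mathbb P^{(k)}\sim\bar{\mathbb Q}^{(k)}$, with log-density

$$\int_0^T\Sigma_k^{-1/2}(\mu_k-\bar\mu)\cdot dB_t-\tfrac12\int_0^T|\mu_k-\bar\mu|_k^2\,dt.$$

On $E$ the weighted average of the stochastic integrands vanishes. The weighted average of these log-densities is therefore $-\int_0^T\varsigma\,dt$ there.

If the objective is finite, then $\mathbb Q\ll\mathbb P^{(k)}$ for all $k$. Comparing quadratic variations gives $\mathbb Q(E)=1$, and hence $\mathbb Q\ll\bar{\mathbb Q}$. So both sides of the claimed identity are infinite unless $\mathbb Q$ has these two properties. If it has them, then

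$$\sum_k\pi_k\log\frac{d\mathbb Q}{d\mathbb P^{(k)}}=\log\frac{d\mathbb Q}{d\bar{\mathbb Q}}+\int_0^T\varsigma\,dt\qquad\mathbb Q\text{-a.s.}$$

Every term has a $\mathbb Q$-integrable negative part, so we may integrate. The minimiser follows as in (3.7). The proof of Theorem 3.1(iii) is local and needs only elliptic Hölder coefficients and a locally bounded $\omega_0$. Here $\omega_0\le1$, so it applies. ∎

For a common volatility, $E=\Omega$, and we obtain the density formula of [14] with no Novikov condition and no hypothesis on $L_0$.

## 4. The barycentre with beliefs

We now solve (P). The functions $f$ and $g$ may be vector valued. Put

$$Y=\Big(\int_0^Tg(t,X_t)\,dt,\ f(X_T)\Big),\qquad Y_n=\Big(\sum_i\int_{t_{i-1}}^{t_i}g(t,X_{t_i})\,dt,\ f(X_T)\Big).$$

The grid problem $(\mathrm P_n)$ is to minimise $J_n[\mathbb Q]-c_n$ subject to $\mathbb E^{\mathbb Q}[Y_n]=0$.

**Assumption 4.1 (Strictly feasible beliefs).** We have $\bar{\mathbb Q}(E)>0$. The functions $f$ and $g$ are Borel and bounded by $C(1+|x|^q)$ for some $q\in[0,2)$. For every $\eta\ne0$, $\mathbb Q^{\mathfrak b}(\eta\cdot Y<0)>0$.

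For $\eta=(\eta_0,\eta_1)$ define

$$L_\eta(t,x)=-\log\bar{\mathbb E}_{t,x}\Big[\mathbf 1_{E_t}\,e^{-\int_t^T(\varsigma+\eta_0\cdot g)(u,X_u)\,du-\eta_1\cdot f(X_T)}\Big].$$

**Theorem 4.2 (Optimal model with beliefs).** *Let Assumptions 2.1 and 4.1 hold. Then $\eta\mapsto L_\eta(0,x_0)$ has a unique maximiser $\eta^*$. Problem (P) has value $L_{\eta^*}(0,x_0)$ and the unique solution*

$$\frac{d\mathbb Q^*}{d\bar{\mathbb Q}}=\mathbf 1_E\exp\Big\{L_{\eta^*}(0,x_0)-\int_0^T\varsigma(t,X_t)\,dt-\eta^*\cdot Y\Big\}.$$

*For large $n$, problem $(\mathrm P_n)$ has a solution $\mathbb Q_n^*$, unique on $\mathcal F^n$, such that $\mathbb Q_n^*\to\mathbb Q^*$ in total variation. The values converge as well. If $g$ is locally Hölder continuous, the drift under $\mathbb Q^*$ satisfies (3.3) with $L_{\eta^*}$ in place of $L_0$.*

*Proof.* Under $\bar{\mathbb Q}$, the variable $\sup_t|X_t|$ has Gaussian tails. So $|Y|$ and all $|Y_n|$ are dominated by one variable with all exponential moments. The function

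$$\mathcal K(\eta)=\log\mathbb E^{\mathbb Q^{\mathfrak b}}[e^{-\eta\cdot Y}]=L_0(0,x_0)-L_\eta(0,x_0)$$

is therefore finite and smooth. By Assumption 4.1 it is strictly convex and tends to infinity along every ray. It has a unique minimiser $\eta^*$, and $\nabla\mathcal K(\eta^*)=0$ says that $\mathbb E^{\mathbb Q^*}[Y]=0$. As in [6], identity (3.7) gives, for every feasible $\mathbb Q$,

$$J[\mathbb Q]=\mathcal H[\mathbb Q\|\mathbb Q^*]+L_{\eta^*}(0,x_0).$$

This proves the statements about (P).

Fix $t>0$. By (2.4), the $\bar{\mathbb Q}$-laws of $X_s$ for $s\in[t,T]$ are dominated by a multiple of one Gaussian measure. Approximate $g(t,\cdot)$ by bounded continuous functions in $L^1$ of that measure. This shows that $g(t,X_s)\to g(t,X_t)$ in $L^1(\bar{\mathbb Q})$ as $s\downarrow t$. Dominated convergence in $t$ then gives $Y_n\to Y$ in $L^1(\bar{\mathbb Q})$. By (3.5) and Hölder's inequality,

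$$e^{\Lambda_n-\mathcal U_n-\eta_n\cdot Y_n}\to\mathbf 1_Ee^{\Lambda-\eta\cdot Y}\quad\text{in }L^1(\bar{\mathbb Q})\text{ whenever }\eta_n\to\eta.\tag{4.1}$$

The convex functions $\mathcal K_n(\eta)=\log\mathbb E^{\mathbb Q_n}[e^{-\eta\cdot Y_n}]$ thus converge to $\mathcal K$ locally uniformly. For large $n$ they have minimisers $\eta_n$, and $\eta_n\to\eta^*$. By (2.8) and the argument above, $\mathbb Q_n^*\propto e^{-\eta_n\cdot Y_n}\mathbb Q_n$ solves $(\mathrm P_n)$, uniquely on $\mathcal F^n$, with value $\min J_n-c_n-\mathcal K_n(\eta_n)$. Both limits now follow from (4.1) and Theorem 3.1(i).

Finally, $e^{-L_{\eta^*}}$ is locally bounded. If $g$ is locally Hölder continuous, the proof of Theorem 3.1(iii) applies with the potential $\varsigma+\eta_0^*\cdot g$. ∎

## 5. The case of collapse

When $\bar{\mathbb Q}(E)=0$, Theorem 3.1 shows that $\min J_n-c_n$ tends to infinity but is $o(n)$. We now look at the scale $\sqrt n$.

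**Assumption 5.1.** The $\Sigma_k$ do not depend on $t$, and $\liminf_{|x|\to\infty}V(x)>V_*$.

We then regard $M$ as a nonempty compact subset of $\mathbb R^d$. Let $H=\bar\sigma(\nabla^2U)\bar\sigma$, which is positive semidefinite on $M$, and define

$$\rho(x,y)=\inf_\gamma\int_0^1\sqrt{2U(\gamma)}\,|\dot\gamma|_{\bar G}\,dr,\qquad\lambda(z)=\tfrac12\operatorname{Tr}\sqrt{H(z)}\quad(z\in M).$$

The infimum is over smooth curves from $x$ to $y$. The Agmon distance $\rho(x_0,z)$ will be the cost of reaching $z$, and $\lambda(z)$ the cost per unit time of staying there. Since $U\ge0$ has a bounded Hessian, $|\nabla U|^2\le CU$. In particular $\sqrt U$ is Lipschitz.

**Lemma 5.2.** *For every $z$, the set $\{\rho(x,z):x\in M\}$ is Lebesgue null.*

*Proof.* Let $\Psi$ be a smooth map from an open subset of $\mathbb R^m$ to $\mathbb R^d$. We show by induction on $m$ that $\rho(\Psi(\cdot),z)$ maps the zeros of $U\circ\Psi$ to a null set. The case $m=0$ is trivial.

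The zeros at which some derivative of $U\circ\Psi$ is nonzero lie on the countably many hypersurfaces $\{\partial^\beta(U\circ\Psi)=0,\ \nabla\partial^\beta(U\circ\Psi)\ne0\}$. These are covered by the induction hypothesis.

For the remaining zeros, divide a closed cube in the domain of $\Psi$ into $O(r^{-m})$ cubes of side $r$. On a cube that contains such a zero, Taylor's formula gives $U\circ\Psi\le Cr^{2m}$. So $\rho(\Psi(\cdot),z)$ oscillates by at most $Cr^{m+1}$ on that cube. The image of these zeros has measure at most $Cr$, and we let $r\to0$. The lemma is the case where $\Psi$ is the identity. ∎

For a bounded Lipschitz function $F$ on $\mathbb R^d$, put $\lambda_F=\lambda+F$ and

$$S_F=\min_{z\in M}\{\rho(x_0,z)+T\lambda_F(z)\}.$$

**Lemma 5.3 (Test function).** *Under Assumptions 2.1 and 5.1 there is a constant $C$, depending on $F$, with the following property. For every $\delta\in(0,1)$ there is a smooth function $\Phi$ on $[0,T]\times\mathbb R^d$, bounded together with its derivatives, such that*

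*(a) $\frac12|\bar\sigma\nabla\Phi|^2\le(1-\delta^2)^2\,U$ everywhere;*

*(b) $\partial_t\Phi+\frac12\operatorname{Tr}(\bar\Sigma\nabla^2\Phi)\ge-F-C\delta$ on $[0,T]\times M$;*

*(c) $\Phi(T,\cdot)\le C\delta$ and $\Phi(0,x_0)\ge S_F-C\delta$.*

*Proof.* *Step 1: a function that is locally constant in $x$ near $M$.* Choose finitely many $z_j\in M$ such that every $x\in M$ has an index $j$ with $\rho(x,z_j)<\delta$ and $\lambda_F(z_j)<\lambda_F(x)+\delta$. By Lemma 5.2 there are open sets $O_j\subset\mathbb R$, of measure less than $2\delta$, that contain $[0,\delta]$ and $\rho(M,z_j)$. Let $f_j(x)$ be the measure of $[0,\rho(x,z_j)]\setminus O_j$.

Then $f_j\ge\rho(\cdot,z_j)-2\delta$ and $|\bar\sigma\nabla f_j|\le\sqrt{2U}$ almost everywhere. By compactness there is $a_0>0$ such that $\{U\le2a_0\}$ is compact and all $f_j$ are locally constant on a neighbourhood of it. For $t\in[-1,T]$ put

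$$u(t,x)=\min\Big\{\frac{T-t}{T}S_F,\ \min_j\big[f_j(x)+(T-t)\lambda_F(z_j)\big]\Big\}.$$

This function is bounded and Lipschitz, with $u(T,\cdot)=0$ and $u(0,x_0)\ge S_F-2\delta$. For $x\in M$, the map $\tau\mapsto u(T-\tau,x)$ is concave, vanishes at $0$, and is at most $\tau(\lambda_F(x)+\delta)$. Hence $\partial_tu(t,x)\ge-\lambda_F(x)-\delta$ for almost every $t$.

Mollify $u$ with a kernel of small radius that uses only earlier times. The result $\tilde u$ satisfies $|\tilde u-u|\le\delta$, and $\partial_t\tilde u\ge-\lambda_F-\delta$ on $M$. Its gradient vanishes on $\{U\le a_0\}$. By uniform continuity of $\bar\sigma$ and $U$, we have $|\bar\sigma\nabla\tilde u|\le(1+\delta)\sqrt{2U}$ on $\{U\ge a_0\}$.

*Step 2: a corrector near $M$.* For $\alpha>0$ put

$$w=\bar\sigma\nabla U,\qquad A=(H^2+\alpha^2I)^{1/2},\qquad\psi=\tfrac12w^\top A^{-3/2}w.$$

On $M$ we have $w=0$, so $\frac12\operatorname{Tr}(\bar\Sigma\nabla^2\psi)=\frac12\operatorname{Tr}(H^2A^{-3/2})$ there. Fix $\alpha$ so small that this is at least $\lambda-\delta$ on $M$.

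At every point, $\bar\sigma\nabla\psi=HA^{-3/2}w+O(|w|^2)$. Therefore $|\bar\sigma\nabla\psi|^2\le w^\top A^{-1}w+O(|w|^3)$. On the other hand, Taylor's formula and $H\le A$ give

$$0\le U(x-\bar\sigma A^{-1}w)\le U(x)-\tfrac12w^\top A^{-1}w+O(|w|^3).$$

Since $|w|^2\le CU$, we conclude that $|\bar\sigma\nabla\psi|^2\le2U+O(U^{3/2})$.

By Sard's theorem, $U$ has a regular value $a_1\in(0,a_0)$ so small that $|\bar\sigma\nabla\psi|\le(1+\delta)\sqrt{2U}$ on $\{U\le a_1\}$. On the compact set $\{U=a_1\}$ we have $\psi>a_2$ for some $a_2\in(0,\delta)$. Take a smooth function $\beta$ that is constant on $[a_2,\infty)$ and satisfies $\beta(0)=0$, $\beta'(0)=1$ and $0\le\beta'\le1$. Put $\tilde\psi=\beta(\psi)$ on $\{U\le a_1\}$ and $\tilde\psi=\beta(a_2)$ elsewhere. Then $\tilde\psi$ is smooth, $0\le\tilde\psi\le\delta$, and $\nabla^2\tilde\psi=\nabla^2\psi$ on $M$.

Set $\Phi=(1-\delta)(\tilde u+\tilde\psi)$. The gradients of $\tilde u$ and $\tilde\psi$ have disjoint supports, which gives (a). On $M$, the left side of (b) is at least $(1-\delta)(-F-2\delta)$. Property (c) follows from the bounds on $u$, $\tilde u-u$ and $\tilde\psi$. ∎

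**Theorem 5.4 (Collapse of the barycentre).** *Let Assumptions 2.1 and 5.1 hold. Then*

$$\min J_n=nV_*+\sqrt{\frac nT}\,\min_{z\in M}\big\{\rho(x_0,z)+T\lambda(z)\big\}+o(\sqrt n).\tag{5.1}$$

*If $M_*$ is the set of points that attain the minimum in (5.1), then*

$$\mathbb E^{\mathbb Q_n}\Big[\frac1n\sum_{i=1}^n1\wedge\operatorname{dist}(X_{t_i},M_*)\Big]\to0.\tag{5.2}$$

*Proof.* Put $\varepsilon=\sqrt h$ and

$$Z_n(F)=\bar{\mathbb E}\exp\Big\{\Lambda_n-\sum_{i=1}^n(U+\varepsilon F)(X_{t_i})\Big\}.$$

By (2.8), $\min J_n=nV_*-\log Z_n(0)$.

*Step 1: $\limsup_n\varepsilon\log Z_n(F)\le-S_F$.* Take $\Phi$ from Lemma 5.3. In this step $C_\delta$ may depend on $\delta$, while $C$ does not. Let

$$\mathcal R=\tfrac12|\bar\sigma\nabla\Phi|^2-\varepsilon(\partial_t+\bar{\mathcal L})\Phi.$$

For small $\varepsilon$ we have $\mathcal R\le(1-\delta^2)U+\varepsilon(F+C\delta)$. On a fixed neighbourhood of $M$, this follows from (a), (b) and continuity, since $\nabla\Phi=0$ on $M$. Outside that neighbourhood $U$ is bounded away from zero, and the slack in (a) absorbs all terms of order $\varepsilon$.

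The functions $\sqrt U$ and $F$ are bounded and Lipschitz. It follows that, for all $r$, $x$ and $y$,

$$\mathcal R(r,y)\le U(x)+\varepsilon F(x)+C\delta\varepsilon+C_\delta\big(h+1\wedge|y-x|^2\big).\tag{5.3}$$

Let $\Delta\Phi=\Phi(t+h,X_{t+h})-\Phi(t,x)$. By Itô's formula and Girsanov's theorem,

$$\bar{\mathbb E}_{t,x}\big[e^{-\Delta\Phi/\varepsilon}\big]=\tilde{\mathbb E}_{t,x}\exp\Big\{\frac1h\int_t^{t+h}\mathcal R(r,X_r)\,dr\Big\},$$

where $X$ has drift $\bar\mu-\varepsilon^{-1}\bar\Sigma\nabla\Phi$ under $\tilde{\mathbb E}$. This drift is at most $C_\delta/\varepsilon$, so $\tilde{\mathbb E}_{t,x}\sup_{r\le t+h}|X_r-x|^2\le C_\delta h$. The bounded last term in (5.3) therefore contributes a factor of at most $1+C_\delta h$.

Next, $|\Delta\Phi|/\varepsilon\le C_\delta(1+|\xi|)$. By (2.7), inserting the factor $e^\ell$ on the left changes the expectation by at most $C_\delta h$. Altogether,

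$$\bar{\mathbb E}_{t,x}\big[e^{\ell-\Delta\Phi/\varepsilon}\big]\le\exp\{U(x)+\varepsilon F(x)+C\delta\varepsilon+C_\delta h\}.$$

Shifting the sum in $Z_n(F)$ to $i=0,\dots,n-1$ changes it by a bounded amount. Iterate the last inequality, and use $n\varepsilon=T/\varepsilon$ and (c). This gives $\varepsilon\log Z_n(F)\le-S_F+C\delta+C_\delta\varepsilon$. Let $n\to\infty$ and then $\delta\to0$.

*Step 2: $\liminf_n\varepsilon\log Z_n(0)\ge-S_0$.* Fix $z\in M$ and $\delta>0$. Run a nearly $\rho$-optimal curve from $x_0$ to $z$ at $\bar G$-speed $\sqrt{2U+\alpha}$, with $\alpha$ small. This gives a Lipschitz curve $\gamma$, equal to $z$ after some time $\tau$, such that

$$\int_0^\tau\big(\tfrac12|\dot\gamma|_{\bar G}^2+U(\gamma)\big)\,dr\le\rho(x_0,z)+\delta.\tag{5.4}$$

Let $N=(H(z)+\delta I)^{1/2}$ and $\zeta_t=\varepsilon^{-1/2}\bar\sigma(z)^{-1}(X_t-\gamma(t/\varepsilon))$. Let $\mathbb Q$ be the law of

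$$dX_t=\theta_t\,dt+\bar\sigma(X_t)\,dB_t,\qquad\theta_t=\varepsilon^{-1}\dot\gamma(t/\varepsilon)-\varepsilon^{-1/2}\bar\sigma(z)N\zeta_t.$$

Under $\mathbb Q$,

$$\zeta_t=\varepsilon^{-1/2}\int_0^te^{-N(t-r)/\varepsilon}\,\bar\sigma(z)^{-1}\bar\sigma(X_r)\,dB_r.$$

For fixed $t$, this is the terminal value of a martingale whose quadratic variation is bounded uniformly in $t$ and $\varepsilon$. So the $\zeta_t$ are uniformly sub-Gaussian. In particular $\mathbb E^{\mathbb Q}|X_r-z|=O(\sqrt\varepsilon)$ for $r\ge\varepsilon\tau$. Itô's isometry then gives $\mathbb E^{\mathbb Q}[\zeta_t\zeta_t^\top]\to\frac12N^{-1}$, uniformly in $t\ge\sqrt\varepsilon$.

The increments $\xi_i$ are uniformly sub-Gaussian as well, so (2.6) with small $\kappa$ gives $\mathbb E^{\mathbb Q}|\Lambda_n|=O(1)$. By the Gibbs variational inequality and Girsanov's theorem,

$$-\varepsilon\log Z_n(0)\le\frac\varepsilon2\,\mathbb E^{\mathbb Q}\int_0^T|\theta_t-\bar\mu|_{\bar G(X_t)}^2\,dt+\varepsilon\sum_i\mathbb E^{\mathbb Q}[U(X_{t_i})]+O(\varepsilon).$$

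Since $t_i/\varepsilon=i\varepsilon$, the contribution of the times in $[0,\varepsilon\tau]$ converges to the left side of (5.4). At later times $U(X_t)=\frac\varepsilon2\zeta_t^\top H(z)\zeta_t+O(\varepsilon^{3/2}|\zeta_t|^3)$. The contribution of these times therefore converges to

$$\tfrac T4\operatorname{Tr}N+\tfrac T4\operatorname{Tr}\big(H(z)N^{-1}\big)\le\tfrac T2\operatorname{Tr}N.$$

Let $\delta\to0$ and minimise over $z$. Together with Step 1, this proves (5.1).

*Step 3: concentration.* Let $D=1\wedge\operatorname{dist}(\cdot,M_*)$ and $F=-\alpha D$ with $\alpha>0$. Let $z_\alpha$ attain $S_F$. By Jensen's inequality and Steps 1 and 2,

$$\limsup_n\ \alpha h\sum_i\mathbb E^{\mathbb Q_n}[D(X_{t_i})]\le\limsup_n\ \varepsilon\log\frac{Z_n(F)}{Z_n(0)}\le S_0-S_F\le\alpha TD(z_\alpha).$$

We also have $\rho(x_0,z_\alpha)+T\lambda(z_\alpha)\le S_0+\alpha T$. By compactness, $D(z_\alpha)\to0$ as $\alpha\to0$. Dividing by $\alpha T$ gives (5.2). ∎

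If $M_*$ is a single point, the grid barycentres spend asymptotically all of their time near that point, whatever the experts' drifts are.

## 6. Examples

The coefficients in this section satisfy Assumption 2.1.

### 6.1. Disagreement about levels and correlations

Let $\Sigma_k=\sigma(t,x)\,C_k(t)\,\sigma(t,x)^\top$ with arbitrary positive definite matrices $C_k(t)$. The factor $\sigma$ cancels in (1.1), so $V$ depends on $t$ only. The barycentre therefore exists, and it is a diffusion with drift $\bar\mu-\bar\Sigma\nabla L_0$ on the whole space.

If the $\Sigma_k$ are constant, then

$$\bar\mu=\bar\Sigma\sum_k\pi_k\Sigma_k^{-1}\mu_k,\qquad\varsigma=\tfrac12\sum_k\pi_k|\mu_k-\bar\mu|_k^2+\tfrac12\nabla\cdot\Big(\sum_k\pi_k\mu_k-\bar\mu\Big).$$

Pooling Euler steps by completing the square produces only the first term of $\varsigma$, so the use of exact transition densities matters. A correction to an Euler criterion is also reported in [22] for Ornstein–Uhlenbeck experts.

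Now let $d=1$, $\mu_k=0$ and $\Sigma_k=a_k\sigma(x)^2$. Let $\hat a$ and $\bar a$ be the weighted arithmetic and harmonic means of the constants $a_k$. Then

$$\bar\mu=0,\qquad\bar\Sigma=\bar a\sigma^2,\qquad\varsigma=\tfrac18(\hat a-\bar a)\big((\sigma')^2-2\sigma\sigma''\big).$$

By Theorem 3.1(iii), the drift of the barycentre vanishes only if $\varsigma$ is constant. Since $\varsigma'=-\frac14(\hat a-\bar a)\sigma\sigma'''$ and $\sigma$ is bounded, this requires equal $a_k$ or a constant $\sigma$. In every other case the barycentre of these martingale models is not a martingale.

### 6.2. Crossing local volatilities

Let $d=1$ and $K=2$. Suppose that the positive functions $\sigma_1(x)$ and $\sigma_2(x)$ agree on a nonempty finite set and stay apart at infinity. Then $V_*=0$, $M$ is that finite set, and

$$\lambda(z)=\sqrt{\pi_1\pi_2/2}\;|\sigma_1'(z)-\sigma_2'(z)|.$$

For short horizons, Theorem 5.4 selects among the crossing points nearest to $x_0$ in the distance $\rho$. For long horizons, it selects among those where the two slopes differ least.

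## 7. Conclusions

For smooth, bounded and uniformly elliptic coefficients, the KL barycentre of [14] extends to experts with different volatilities once a constant is subtracted from the objective on each grid. The renormalised problem is finite exactly when the mean model can remain in the set of least disagreement. Its solution is then explicit, with or without strictly feasible beliefs. Under Assumption 5.1, the grid barycentres concentrate on the points that balance the cost of getting there against the cost of staying. We have not treated unbounded coefficients in the renormalised problem, beliefs in the regime of collapse, or the motion within $M_*$ when it has more than one point.
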